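\documentclass[a4paper]{article}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{a4wide,amsmath,amsthm,amsfonts}
\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Property}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\GO}{{\cal O}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\diag}{\operatorname{diag}}

\title{Computing the Kalman form stably,\\
in nearly matrix multiplication time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm for the Kalman form of a real linear
control system with $n$ states and $\GO(n)$ inputs. It uses only orthogonal
transformations. Given a stable matrix product with exponent $\omega>2$, it
costs $\GO(n^\omega\log n)$ operations. In the standard floating-point model
it is backward stable: with a mantissa of $\GO(\log(n/\varepsilon))$ bits and
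a suitable rank tolerance, it returns the exact Kalman form of a system at
relative distance at most $\varepsilon$ from the input. The earlier subcubic
algorithms known to us are designed for exact arithmetic, and the stable ones
are cubic. The same cost and stability are obtained for the Hessenberg form of
a nonsymmetric matrix and for descriptor systems.
\end{abstract}

\section{Introduction}

The Kalman form \cite{Kalman} separates the controllable part of a system
$\dot x=Ax+Bv$, where $A$ is $n\times n$ and $B$ is $n\times m$. For
$m=\GO(n)$, Pernet, Rondepierre and Villard \cite{PRV} compute it in
$\GO(n^\omega\log n)$ field operations by Keller-Gehrig's method \cite{KG}.
Neiger, Pernet and Villard \cite{NPV} lower this to
$\GO(n^\omega\log\log n)$, and to $\GO(n^\omega)$ when $m\le n/\log^c n$ for a
suitable constant $c$. These algorithms assume exact arithmetic, and their
change of basis is built from a Krylov matrix, whose condition number can be
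exponential in $n$. For real data one uses the orthogonal staircase algorithm
instead \cite{Paige,VanDooren}. It is backward stable, but cubic.

We show that the bound of \cite{PRV} can be reached with an orthogonal change
of basis, and with backward stability at logarithmic precision
(theorem~\ref{th:main}). This improves the cost of a stable computation of the
Kalman form from $\GO(n^3)$ to $\GO(n^\omega\log n)$. It does not improve the
operation count of \cite{NPV} in exact arithmetic. We know of no earlier
stable algorithm with an exponent below three even for $m=1$, where the problem
amounts to a Hessenberg reduction.

The closest results concern other factorizations. Sch\"onhage
\cite{Schoenhage} applied fast matrix multiplication to unitary
triangularization and to the tridiagonalization of \emph{Hermitian} matrices,
and Sobczyk \cite{Sobczyk} analysed the latter in floating point. Demmel,
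Dumitriu and Holtz \cite{DDH} gave fast stable algorithms for $QR$ and several
other problems. Banks et al.\ \cite{BGKS} diagonalize a general matrix by a
fast randomized algorithm.

Like Sch\"onhage's method and the band reductions of \cite{BLS}, our algorithm
narrows a band repeatedly by chasing bulges. Without symmetry the upper
triangle stays dense, and the last stage alone costs $\Theta(n^3)$ if performed
directly. Chasing bulges inside a diagonal window, while delaying the other
updates, is a known way to form matrix products \cite{BBM,KK}. We apply it at
every scale, on a recursive tiling of the kind used for stencils \cite{FS}.
Our contribution is to show that this lowers the exponent to $\omega$, that it
accommodates rank decisions made during the computation, and that it amplifies
rounding errors only polynomially.

Section~\ref{sec:basis} defines the orthogonal basis that replaces the
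compressed Krylov matrix. Section~\ref{sec:sweeps} describes the eliminations
that produce it. Section~\ref{sec:kalman} reorders them and proves the main
theorem. Section~\ref{sec:variants} gives two variants.

All matrices are real, $\|\cdot\|$ is the Frobenius norm, $\nu=m+n$, and
$(a,b]$ is the set of integers $i$ with $a<i\le b$. We count the operations
$+,-,\times,/,\sqrt{\ }$ and comparisons. Comparisons are exact, the other
operations have relative error at most $u$, and there is no overflow or
underflow. Exact arithmetic is the case $u=0$. We fix $\omega>2$ and an
algorithm that multiplies matrices of order $k$ in $\GO(k^\omega)$ operations,
with
\begin{equation}\label{eq:mm}
\|\fl(XY)-XY\|\le k^{\GO(1)}\,u\,\|X\|\,\|Y\|.
\end{equation}
Strassen's algorithm qualifies, and such an algorithm exists for every $\omega$
strictly larger than the exponent of matrix multiplication \cite{DDHK}.

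\section{The orthogonal Krylov basis}\label{sec:basis}

The Krylov matrix itself has to be avoided. Let $A$ have the entries $1/2$ on
its diagonal and first subdiagonal, and zeros elsewhere, and let $b=e_1$. The
columns of $K=[b\,|\,Ab\,|\dots|\,A^{n-1}b]$ have norms between $n^{-1/2}$ and
$1$. But $(A-I/2)^{n-1}b=2^{1-n}e_n$, so the smallest singular value of $K$ is
at most $2^{1-n}$. We use the basis given by the band Arnoldi process with
deflation, which goes back to Ruhe \cite{Ruhe} in the symmetric case.

\begin{defi}\label{def:basis}
Let $\tau\ge0$ and let $b_1,\dots,b_m$ be the columns of $B$. Starting from an
empty list $q_1,q_2,\dots$, examine in turn
$$b_1,\dots,b_m,\ Aq_1,Aq_2,\dots$$
If the component of the current vector orthogonal to the list has norm greater
than $\tau$, normalize this component and append it to the list. Stop when no
vector is left to examine. The final list $q_1,\dots,q_r$ is the
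\emph{$\tau$-Krylov basis} of $(A,B)$.
\end{defi}

For $\tau=0$ this is an orthonormal basis of
$\mathrm{Span}(B,AB,\dots,A^{n-1}B)$. We will recognize the basis by the shape
it gives to the system.

\begin{defi}
A matrix $R$ is \emph{$\tau$-echelon} if there are integers
$\rho_0=0,\rho_1,\dots$, with $\rho_j-\rho_{j-1}\in\{0,1\}$, such that column
$j$ vanishes below row $\rho_j$, and $|R_{\rho_j,j}|>\tau$ whenever
$\rho_j>\rho_{j-1}$. These last entries are the \emph{pivots}. A
\emph{remainder} for $R$ is a matrix $D$ of the same size, zero in the pivot
columns, such that each other column $j$ has norm at most $\tau$ and vanishes
in the rows $1,\dots,\rho_j$.
\end{defi}

An echelon matrix is upper triangular. The matrices $R$ and $D$ have disjoint
supports, and $D=0$ if $\tau=0$.

\begin{defi}
An $n\times(m+n)$ matrix $S$ is a \emph{$\tau$-staircase of order $r$} if its
first $m+r$ columns form a $\tau$-echelon matrix with $r$ pivots, the pivot of
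row $i$ lying in a column of index less than $m+i$. A remainder for $S$ is a
remainder for these columns, completed with zero columns.
\end{defi}

\begin{prop}\label{prop:stair}
Let $T$ be orthogonal and $T^T[B\,|\,AT]=S+D$, where $S$ is a $\tau$-staircase
of order $r$ and $D$ a remainder for $S$. Then
\begin{equation}\label{eq:kalman}
S=\left[\begin{array}{c|cc}B_1&H&X\\0&0&Y\end{array}\right],
\end{equation}
where $H$ is $r\times r$ and $(H,B_1)$ is controllable. Thus $S$ is a Kalman
form, with change of basis $T$, of a pair at distance at most $\sqrt m\,\tau$
from $(A,B)$. The first $r$ columns of $T$ are, up to signs, the $\tau$-Krylov
basis of $(A,B)$.
\end{prop}

\begin{proof}
The first $m+r$ columns of $S$ vanish below row $r$, which gives
(\ref{eq:kalman}). The column of $[B_1\,|\,H]$ holding the pivot of row $i$ has
its last nonzero entry in that row. It is a column of $B_1$, or $He_j$ with
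$j<i$. By induction, every $e_i$ lies in the controllable space of $(H,B_1)$.
Exactly $m$ of the first $m+r$ columns have no pivot, so
$\|D\|\le\sqrt m\,\tau$. The nearby pair is obtained by subtracting
$TD\diag(I_m,T^T)$ from $[B\,|\,A]$.

Let $t_i$ be the columns of $T$. Suppose that, before the $j$th examination of
definition~\ref{def:basis}, the list is $\pm t_1,\dots,\pm t_{\rho_{j-1}}$. The
$j$th vector is available, since $\rho_{m+i-1}\ge i$ for $i\le r$. Up to sign,
its coordinates in $T$ form column $j$ of $S+D$. If this column has a pivot,
the orthogonal component is a multiple of $t_{\rho_j}$ of norm greater than
$\tau$. Otherwise its coordinates are given by $D$, and it is rejected. After
$m+r$ examinations the list has $r$ vectors and the process stops.
\end{proof}

\section{Elimination by sweeps}\label{sec:sweeps}

\subsection{Echelon form of a block}

We only multiply matrices of order $\GO(\nu)$, and one factor is always nearly
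orthogonal. By (\ref{eq:mm}) there is $\eta=\nu^{\GO(1)}u$ such that, if $P,Q$
are orthogonal and $\hat P,\hat Q$ are within $\delta\le1$ of them,
\begin{equation}\label{eq:prod}
\|\fl(\hat Q^TW)-Q^TW\|\le(\delta+\eta)\|W\|,\qquad
\|\fl(\hat P\hat Q)-PQ\|\le3\delta+\eta .
\end{equation}
The first bound also holds for products on the right. We assume throughout that
$u\le\nu^{-c}$ for a large enough constant $c$. All the relative errors below
are then smaller than any prescribed constant.

The next property is the fast stable $QR$ factorization of
\cite{Schoenhage,DDH}, with a tolerance added.

\begin{prop}\label{prop:ech}
Let $W$ have at most $2h$ rows and $h$ columns, with $h=\GO(\nu)$. A procedure
$\mathtt{Echelon}(W,\tau)$ computes in $\GO(h^\omega)$ operations a matrix
$\hat G$ and a $\tau$-echelon matrix $R$ such that
$$G^T(W+\Delta)=R+D,\qquad \|\hat G-G\|\le\nu^{\GO(1)}u,\qquad
\|\Delta\|\le\nu^{\GO(1)}u\,\|W\|,$$
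for some orthogonal $G$, some $\Delta$, and some remainder $D$ for $R$.
\end{prop}

\begin{proof}
Fix an integer $C$ with $C^{\omega-2}>2$, and round $h$ up to a power of $C$.
For $h=1$, apply a plane rotation (the identity if $W$ is zero or has one row).
If the remaining entry has modulus at most $\tau$, move it to $D$.

For $h>1$, treat the columns from left to right, in groups of $h/C$. For each
group, cut the rows that hold no pivot yet into slices of $h/C$ rows, the last
one possibly shorter. Going upwards, call \texttt{Echelon} with tolerance $0$
on the part of the group lying in two adjacent slices. This clears the lower
slice. The last call, on the top two slices or on the only one, is made with
tolerance $\tau$. After each call, copy the echelon block into place, and
multiply the columns on its right and the accumulated transformation by the
returned factor. The columns on its left are zero in these rows. The result is
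therefore exactly $\tau$-echelon. Later calls act only on rows below the pivots
already found, so a remainder is still a remainder after they are applied to
it.

There are at most $2C^2$ calls. The cost satisfies
$f(h)\le2C^2f(h/C)+\GO(h^\omega)$, hence $f(h)=\GO(h^\omega)$. Let $\delta(h)$
bound both relative errors. By (\ref{eq:prod}), a call with its updates
perturbs the current matrix by $\GO(\delta(h/C)+\eta)$ times its norm.
Removing a remainder does not increase that norm, and carrying a perturbation
back through orthogonal factors does not change its size. The same inequalities
bound the error on $\hat G$. Thus $\delta(h)\le c_1(\delta(h/C)+\eta)$ for a
constant $c_1$. As $\delta(1)=\GO(u)$ and the depth is $\GO(\log\nu)$, we get
$\delta(h)=\nu^{\GO(1)}u$.
\end{proof}

\subsection{Sweeps and passes}

We work on the matrix of order $\nu$
$$M=\left[\begin{matrix}0&0\\B&A\end{matrix}\right],$$
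by orthogonal similarities that fix the first $m$ indices. Two integers
$a\le b$ record the progress. The columns in $(0,a]$ have been examined, and
those in $(a,b]$ are the next to be examined.

\begin{defi}
The matrix $M$ has \emph{shape $(a,b,h)$} if $b-a\le h$, every column $j\le a$
vanishes below row $b$, and every column $j>a$ vanishes below row $j+h$.
\end{defi}

Given $a,b,h$, put $I_0=(a,b]$ and $I_s=(b+(s-1)h,\,b+sh]\cap(0,\nu]$ for
$s\ge1$. A \emph{sweep with tolerance $\tau$} performs the following
\emph{step} for $s=1,2,\dots$, as long as $I_s$ is not empty.
\begin{quote}
Compute $(G,R)=\mathtt{Echelon}(M[I_s,I_{s-1}],\tau_s)$, where $\tau_1=\tau$
and $\tau_s=0$ for $s>1$. Replace $M$ by $G^TMG$, with $G$ acting on the
indices of $I_s$. Overwrite $M[I_s,I_{s-1}]$ with $R$.
\end{quote}
The sweep returns the number $\rho$ of pivots found by its first step, or $0$
if it has no step. Note that $\rho\le b-a$. Algorithm~\ref{alg:kalman} groups
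the sweeps into \emph{passes}.

\begin{algorithm}[htbp]
\caption{\texttt{Staircase}}\label{alg:kalman}
\begin{algorithmic}[1]
\REQUIRE{$A$ of size $n\times n$, $B$ of size $n\times m$, a tolerance
$\tau\ge0$}
\ENSURE{$r$ and a $\tau$-staircase of order $r$}
\STATE form $M$; $(a,b)=(0,m)$; $h=2^{\lceil\log_2\nu\rceil}$
\LOOP
 \WHILE[deflation pass]{$b-a>h/2$}
  \STATE sweep with $a,b,h$ and tolerance $\tau$, giving $\rho$;
   $(a,b)=(b,b+\rho)$
 \ENDWHILE
 \IF{$a=b$}
  \STATE return $r=b-m$ and the last $n$ rows of $M$
 \ENDIF
 \STATE $(a',b')=(a,a+h/2)$
 \WHILE[narrowing pass]{$b'<\nu$}
  \STATE sweep with $a',b',h$ and tolerance $0$; $(a',b')=(b',b'+h/2)$
 \ENDWHILE
 \STATE $h=h/2$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The error analysis will need the fact that the zero pattern does not depend on
how $G$ and $R$ were chosen.

\begin{prop}\label{prop:shape}
Run algorithm~\ref{alg:kalman} exactly, but let each step use an arbitrary
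orthogonal $G$ and an arbitrary $\tau_s$-echelon $R$ of the right sizes.
\begin{enumerate}
\item There are $\GO(\log\nu)$ passes. A pass has fewer than $2\nu/h$ sweeps,
each of at most $2\nu/h$ steps.
\item Consider a sweep of a deflation pass, with parameters $a,b$, whose first
step writes a block $R$ with $\rho$ pivots. All later steps act on indices
greater than $b+\rho$. From then on, the part of the columns $(a,b]$ below row
$b$ is $R$ completed with zeros.
\item The output is a $\tau$-staircase of order $r$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that $M$ has shape $(a,b,h)$ before a sweep. It is block upper
Hessenberg for the partition $(0,a],I_0,I_1,\dots$, and every step preserves
this. Step $s$ makes the block $M[I_s,I_{s-1}]$ upper triangular, and the later
steps of the sweep leave this block alone. At the end, every column $j>b$ thus
vanishes below row $j+h$, and the columns $j\le b$ vanish below row $b+\rho$.
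So $M$ has shape $(b,b'',h)$ for any $b''$ with $b+\rho\le b''\le b+h$.

The initial matrix has shape $(0,m,h)$. A deflation pass keeps the shape
$(a,b,h)$ and ends with $b-a\le h/2$. In the narrowing pass that follows, $M$
has shape $(a',b',h)$ before each sweep, and $b'\ge b$. The sweep leaves column
$a'+i$ zero below row $b'+i=a'+i+h/2$, for $1\le i\le h/2$. Later sweeps of the
pass do not change these columns. The columns left when $b'\ge\nu$ satisfy
$j+h/2\ge\nu$, and the columns $j\le a$ are unchanged. So the pass ends with
shape $(a,b,h/2)$. When $h=1$, the deflation pass ends with $a=b$.

Each sweep increases $a$ by more than $h/2$, or $b'$ by $h/2$. It has at most
$\lceil\nu/h\rceil\le2\nu/h$ steps, since $h<2\nu$. This proves the first item.

For the second item, the remaining steps of the sweep act on indices greater
than $b+h$, and those of later sweeps on indices greater than $b+\rho$. The
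columns $(a,b]$ are zero in these rows, and only columns greater than $b$ are
overwritten afterwards.

Finally, the successive intervals $(a,b]$ of the deflation passes partition
$(0,m+r]$, and the pivot rows $(b,b+\rho]$ partition $(m,m+r]$. Each pivot lies
strictly below the diagonal of $M$. With the second item, this gives the third.
\end{proof}

\section{Computation of the Kalman form}\label{sec:kalman}

A pass with $h=1$ may have $\Theta(\nu^2)$ steps, each of which updates whole
rows and columns. We now reorder the steps, so that any pass costs
$\GO(\nu^\omega)$.

\subsection{Tiling a pass}

Number the sweeps of a pass $t=0,1,\dots$, and let $b_t$ be the parameter $b$
(or $b'$) of sweep $t$. Then
\begin{equation}\label{eq:drift}
0\le b_{t+1}-b_t\le h .
\end{equation}
The existence and the parameters of sweep $t$ are determined by the first steps
of the earlier sweeps. The \emph{window} of step $s$ of sweep $t$ is
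$$I_{s-1}\cup I_s\subseteq(b_t+(s-2)h,\ b_t+sh].$$
A step takes its decisions from the principal submatrix on its window. Outside
this submatrix, it only multiplies rows by $G^T$ and columns by $G$.

We place step $s$ of sweep $t$ at the point $(t,j)$, where $j=s+2t$. All points
lie in $[0,N_0)^2$, where $N_0$ is the least power of two with $N_0\ge6\nu/h$.
A \emph{tile} is a square $[t_0,t_0+N)\times[j_0,j_0+N)$ obtained from this one
by repeated division into quadrants.

\begin{prop}\label{prop:geom}
\begin{enumerate}
\item If $t<t'$ and $j>j'$, the steps at $(t,j)$ and $(t',j')$ have disjoint
windows.
\item The windows of all the steps of a tile are contained in
$$J(t_0,j_0,N)=\bigl(b_{t_0}+(j_0-2t_0-2N)h,\ \ b_{t_0}+(j_0-2t_0+2N)h\bigr].$$
\end{enumerate}
\end{prop}

\begin{proof}
In the first case $s-s'\ge1+2(t'-t)\ge(t'-t)+2$. By (\ref{eq:drift}),
$b_{t'}+s'h\le b_t+(s-2)h$. In the second case
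$j_0-2t_0-2N+2\le s\le j_0-2t_0+N$ and $b_{t_0}\le b_t\le b_{t_0}+Nh$.
\end{proof}

Algorithm~\ref{alg:tile} performs the steps of a tile on a principal submatrix
only, and returns their product so that the caller can update the rest. A pass
is the call $\mathtt{Tile}(0,0,N_0)$ with $J=(0,\nu]$.

\begin{algorithm}[htbp]
\caption{$\mathtt{Tile}(t_0,j_0,N)$}\label{alg:tile}
\begin{algorithmic}[1]
\REQUIRE{a matrix $W$ indexed by an interval $J$ that contains the windows of
the tile}
\ENSURE{the updated $W$, and the accumulated transformation $\hat Q$}
\STATE $\hat Q=I$
\IF{$N=1$}
 \STATE if there is a step at $(t_0,j_0)$, perform it on $W$ and let $\hat Q$
 be its transformation
\ELSE
 \STATE $N'=N/2$
 \FOR{$(t_1,j_1)=(t_0,j_0),\ (t_0,j_0+N'),\ (t_0+N',j_0),\ (t_0+N',j_0+N')$}
  \IF{$j_1+N'-1>2t_1$ and sweep $t_1$ exists}\label{line:test}
   \STATE $J'=J\cap J(t_1,j_1,N')$; $J''=J\setminus J'$
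   \STATE call $\mathtt{Tile}(t_1,j_1,N')$ on $W[J',J']$, giving the new
   $W[J',J']$ and $\hat P$
   \STATE $W[J',J'']=\hat P^T\,W[J',J'']$; \ $W[J'',J']=W[J'',J']\,\hat P$; \
   $\hat Q[J,J']=\hat Q[J,J']\,\hat P$
  \ENDIF
 \ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:cost}
Algorithm~\ref{alg:tile} is well defined and performs a pass in
$\GO(\nu^\omega)$ operations. Two steps that it performs in the opposite order
to algorithm~\ref{alg:kalman} have disjoint windows.
\end{prop}

\begin{proof}
The order of the quadrants ensures that $(t,j)$ comes no later than $(t',j')$
whenever $t\le t'$ and $j\le j'$. The last claim then follows from
property~\ref{prop:geom}.

A quadrant that fails the test of line~\ref{line:test} contains no step. If
$j_1+N'-1>2t_1$, the first step $(t,2t+1)$ of each sweep $t<t_1$ comes before
the point $(t_1,j_1+N'-1)$ and lies outside the quadrant. It has therefore been
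performed. So we know at that time whether sweep $t_1$ exists, and we know its
parameters. The interval $J'$ can be formed, and it contains the required
windows by property~\ref{prop:geom}.

In a call of side $N$ we have $|J|\le4Nh$. The cost satisfies
$$g(1)=\GO(h^\omega),\qquad g(N)\le4g(N/2)+\GO((Nh)^\omega).$$
Since $\omega>2$, this gives $g(N)=\GO((Nh)^\omega)$. Finally $N_0h<12\nu$.
\end{proof}

\subsection{Rounding errors}

A fast matrix product does not preserve zeros, so the stored matrices do not
have exactly the shapes of section~\ref{sec:sweeps}. We compare the computation
with an exact process which does.

Consider an actual run in floating point. For its $i$th step,
property~\ref{prop:ech} provides an exactly orthogonal $G_i$, the computed
block $R_i$ and a remainder $D_i$. We regard these matrices and the positions
of the blocks as fixed. Let $\Phi_i$ be the affine map that conjugates a matrix
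exactly by $G_i$ and then overwrites the block of the step with $R_i$. These
maps have two useful features.
\begin{itemize}
\item They do not increase distances:
$\|\Phi_i(W)-\Phi_i(W')\|\le\|W-W'\|$.
\item Two maps with disjoint windows commute, and neither changes the principal
submatrix on the window of the other.
\end{itemize}

\begin{defi}\label{def:acc}
Suppose that a part of the run performs steps $1,\dots,k$ on a matrix $W$ and
returns $\hat W$ and $\hat Q$. Put $W_0=W$ and $W_i=\Phi_i(W_{i-1})$. Let $X_i$
be the block of $W_{i-1}$ in the position overwritten by step $i$, and call
$Z_i=R_i+D_i-G_i^TX_i$ the \emph{defect} of this step. The computation is
\emph{$\delta$-accurate} if
$$\|\hat Q-G_1\cdots G_k\|\le\delta,\qquad
\|\hat W-W_k\|\le\delta\|W\|,\qquad
\|\hat W\|\le(1+\delta)\|W\|,\qquad
\max_i\|Z_i\|\le\delta\|W\|.$$
\end{defi}

\begin{prop}\label{prop:acc}
If every pass of algorithm~\ref{alg:kalman} is performed by
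algorithm~\ref{alg:tile}, and the transformations of the passes are multiplied
together, the whole computation is $\nu^{\GO(1)}u$-accurate.
\end{prop}

\begin{proof}
A single step is $\nu^{\GO(1)}u$-accurate. Indeed its defect is $G_i^T\Delta$,
with $\Delta$ as in property~\ref{prop:ech}, we have
$\|R_i\|\le\|R_i+D_i\|\le\|X_i\|+\|\Delta\|$, and the other entries are covered
by (\ref{eq:prod}). The run is assembled from single steps in two ways.

\emph{Extension.} A $\delta$-accurate computation on $W[J',J']$ is followed by
the update of $W[J',J'']$ and $W[J'',J']$. The maps $\Phi_i$ multiply these two
blocks by the product of the $G_i$ or by its transpose, and they leave
$W[J'',J'']$ unchanged. The defects are the same as on $W[J',J']$. By
(\ref{eq:prod}), the result is $\GO(\delta+\eta)$-accurate on $W$.

\emph{Concatenation.} A $\delta$-accurate computation on $W$, with output
$\hat W$, is followed by a $\delta$-accurate computation on $\hat W$. The exact
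process for the second one starts from $\hat W$, whereas that of the
concatenation continues from $W_k$. These two matrices are within
$\delta\|W\|$, and so are all their successive images. Hence the final matrix
and each defect change by at most $\delta\|W\|$. Using
$\|\hat W\|\le(1+\delta)\|W\|$ and (\ref{eq:prod}), we see that the
concatenation is $\GO(\delta+\eta)$-accurate.

A tile is made of at most four extensions and three concatenations. Its
accuracy therefore satisfies $\delta_N\le c_2(\delta_{N/2}+\eta)$ for a
constant $c_2$. There are $\GO(\log\nu)$ levels, followed by $\GO(\log\nu)$
concatenations of passes. The total amplification is
$2^{\GO(\log\nu)}=\nu^{\GO(1)}$.
\end{proof}

\subsection{The main theorem}

One last operation restores the zeros. During the deflation passes, we save the
block $R$ found by the first step of each sweep. At the end, we overwrite the
corresponding columns $(a,b]$, below row $b$, with $R$ completed with zeros.

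\begin{theo}\label{th:main}
Assume a matrix product with exponent $\omega>2$ that satisfies (\ref{eq:mm}).
There is a constant $c$ for which the following holds. Let $A$ and $B$ be real
floating-point matrices of sizes $n\times n$ and $n\times m$, with $m,n\ge1$.
Let $\nu=m+n$, $\tau\ge0$ and $u\le\nu^{-c}$. A deterministic algorithm
computes, in $\GO(\nu^\omega\log\nu)$ operations, an integer $r$, a
$\tau$-staircase $S$ of order $r$ and a matrix $\hat T$ such that
$$T^T\bigl[\,B+F\ \big|\ (A+E)T\,\bigr]=S+D,$$
where $T$ is orthogonal, $D$ is a remainder for $S$, and
$$\|\hat T-T\|\le\nu^cu,\qquad
\|[F\,|\,E]\|\le\nu^cu\,\|[B\,|\,A]\| .$$
In particular, the first $r$ columns of $T$ are, up to signs, the exact
$\tau$-Krylov basis of $(A+E,B+F)$.
\end{theo}

\begin{proof}
We use algorithms~\ref{alg:kalman} and~\ref{alg:tile}, followed by the final
overwriting. The cost follows from properties~\ref{prop:shape}
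and~\ref{prop:cost}. Let $\delta=\nu^{\GO(1)}u$ be the accuracy given by
property~\ref{prop:acc}.

Consider the exact process of definition~\ref{def:acc}, started from $M$. By
property~\ref{prop:cost}, its steps can be put back in the order of
algorithm~\ref{alg:kalman} by exchanging adjacent steps with disjoint windows.
Such an exchange alters neither the final matrix, nor the product of the $G_i$,
nor any defect. Number the steps $1,\dots,k$ in this new order, and let $M_i$
be the matrix after step $i$. By property~\ref{prop:shape},
$k=\GO(\sum_h(\nu/h)^2)=\GO(\nu^2)$.

The sequence $M_i$ is a run of the kind considered in
property~\ref{prop:shape}. The last $n$ rows of $M_k$ therefore form a
$\tau$-staircase, and the values written by the final overwriting are the
corresponding entries of $M_k$. So the stored matrix $\hat M$, after this
overwriting, satisfies $\|\hat M-M_k\|\le\delta\|M\|$. Its last $n$ rows form a
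staircase $S$ with the same pivots.

Place $Z_i$ and $D_i$ in the block of step $i$, with zeros elsewhere. Then
$M_i=G_i^TM_{i-1}G_i+Z_i-D_i$. With $Q=G_1\cdots G_k$ and
$P_i=G_{i+1}\cdots G_k$, we obtain
\begin{equation}\label{eq:sum}
\hat M+\sum_iP_i^TD_iP_i=Q^TMQ+\Gamma,\qquad
\Gamma=\hat M-M_k+\sum_iP_i^TZ_iP_i ,
\end{equation}
and $\|\Gamma\|\le(k+1)\delta\|M\|$.

A matrix $D_i$ can be nonzero only at the first step of a sweep of a deflation
pass. It then lies in the columns $(a,b]$ of this sweep, and $P_i$ fixes all
indices up to $b+\rho$, by property~\ref{prop:shape}. Conjugation by $P_i$ thus
preserves the norm of each column of $D_i$, and its entries in the rows up to
$b+\rho$. Different sweeps concern different columns. Hence the last $n$ rows
of $\sum_iP_i^TD_iP_i$ form a remainder $D$ for $S$.

No step acts on the first $m$ indices, so $Q=\diag(I_m,T)$ with $T$ orthogonal.
Let $\hat T$ be the trailing block of order $n$ of the computed product. Let
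$\Gamma'$ consist of the last $n$ rows of $\Gamma$, and put
$[F\,|\,E]=T\,\Gamma'\diag(I_m,T^T)$. The last $n$ rows of (\ref{eq:sum}) are
the announced identity. The final claim is property~\ref{prop:stair}.
\end{proof}

\begin{cor}
Under the assumptions of theorem~\ref{th:main}, let $m=\GO(n)$.
\begin{enumerate}
\item In exact real arithmetic with square roots, the Kalman form of $(A,B)$
and an orthogonal change of basis are computed in $\GO(n^\omega\log n)$
operations.
\item Let $0<\varepsilon<1/2$ and
$\tau\le\varepsilon\|[B\,|\,A]\|/(2\sqrt m)$. With a mantissa of
$\GO(\log(n/\varepsilon))$ bits, the same number of operations gives the exact
Kalman form of a pair at distance at most $\varepsilon\|[B\,|\,A]\|$ from
$(A,B)$, together with a matrix within $\varepsilon$ of its orthogonal change
of basis.
\end{enumerate}
\end{cor}

\begin{proof}
Take $u=\tau=0$ for the first item and $u\le\varepsilon\nu^{-c}/2$ for the
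second. Then apply property~\ref{prop:stair} to $(A+E,B+F)$.
\end{proof}

These are backward error statements, as for the cubic staircase algorithm. The
integer $r$ is the one that definition~\ref{def:basis} gives for a pair within
rounding distance of the input. It need not be the dimension of the
controllable space of the input itself, which is a discontinuous function of
the data. We have not tried to minimize $c$, and we make no claim about speed
in practice.

\section{Variants of the algorithm}\label{sec:variants}

We keep the assumptions of theorem~\ref{th:main} on the arithmetic and on the
matrix product.

\subsection{The Hessenberg form}

\begin{cor}\label{cor:hess}
For a real matrix $A$ of order $n\ge2$, one can compute in
$\GO(n^\omega\log n)$ operations an upper Hessenberg matrix $H$ and a matrix
$\hat T$ such that $T^T(A+E)T=H$, where $T$ is orthogonal, $Te_1=e_1$,
$\|\hat T-T\|\le n^{\GO(1)}u$ and $\|E\|\le n^{\GO(1)}u\|A\|$.
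\end{cor}

\begin{proof}
Take $M=A$, $\nu=n$ and $(a,b)=(0,1)$. Run only the narrowing passes, for
$h=2^{\lceil\log_2n\rceil},\dots,4,2$. By the proof of
property~\ref{prop:shape}, the exact process ends with shape $(0,1,1)$, which
is the Hessenberg shape. No step acts on the first index. Set to zero the
stored entries below the subdiagonal. Then (\ref{eq:sum}) holds with all
$D_i=0$.
\end{proof}

\subsection{Descriptor systems}

For a system $L\dot x=Ax+Bv$, the cubic algorithms keep $L$ triangular while
they build the staircase \cite{Varga}. The extra eliminations that this
requires take place inside the windows.

\begin{cor}
Let $A,B,\tau$ be as in theorem~\ref{th:main}, and let $L$ be any real
floating-point matrix of order $n$. In $\GO(\nu^\omega\log\nu)$ operations one
can compute a $\tau$-staircase $S$, an upper triangular $U$, and matrices
within $\nu^{\GO(1)}u$ of orthogonal matrices $T$ and $V$, such that
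$$T^T\bigl[\,B+F\ \big|\ (A+E)V\,\bigr]=S+D,\qquad T^T(L+E')V=U .$$
Here $D$ is a remainder for $S$ and
$\|[F\,|\,E\,|\,E']\|\le\nu^{\GO(1)}u\,\|[B\,|\,A\,|\,L]\|$.
\end{cor}

\begin{proof}
First triangularize $L$ by $\mathtt{Echelon}(L,0)$, and apply the same left
factor to $[B\,|\,A]$. Then carry the triangular matrix $M'=\diag(0_m,L)$ along
with $M$. In a step, once $G$ is known, find an orthogonal $G'$ that makes
$G^TM'[I_s,I_s]\,G'$ upper triangular. This is a call to \texttt{Echelon} with
tolerance $0$ on the transpose of $G^TM'[I_s,I_s]$, with rows and columns in
reverse order. Multiply both matrices by $G^T$ on the left and by $G'$ on the
right. Overwrite $M[I_s,I_{s-1}]$ as before, and $M'[I_s,I_s]$ with the
computed triangular block.

In the exact process, each such step leaves $M'$ upper triangular.
Property~\ref{prop:shape} remains valid for $M$, since its proof only uses the
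fact that the left and right factors act on $I_s$. Both overwritten blocks lie
in the window. Properties~\ref{prop:geom} and~\ref{prop:cost} therefore hold,
with two transformations accumulated in each tile.

On pairs $(M,M')$ with the Frobenius norm, the maps $\Phi_i$ still do not
increase distances, and they commute when their windows are disjoint. A step
now has a second defect, for the block of $M'$, which is bounded by
property~\ref{prop:ech} and (\ref{eq:prod}). The proof of
property~\ref{prop:acc} then applies unchanged. At the end, also set to zero
the entries of $M'$ below the diagonal. Identity (\ref{eq:sum}) holds for each
of the two matrices, with the products of the $G'_i$ on the right, and with no
remainder for $M'$.
\end{proof}

Write $S$ as in (\ref{eq:kalman}), and let $U_{11}$ be the leading block of
order $r$ of $U$. For every $\lambda\in\mathbb C$, the matrix
$[B_1\,|\,H-\lambda U_{11}]$ has the pivots of $S$, hence full row rank. So the
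leading subsystem has no finite uncontrollable eigenvalue. Using the same steps
in corollary~\ref{cor:hess} gives the Hessenberg-triangular form of a pair of
matrices, with the same cost and stability.

\end{document}
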